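# A Sharp κ/ln κ Barrier for Conjugate Gradient Methods with Nonnegative Parameters and Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hybrid conjugate gradient methods, such as that of Wang, Wang, Tian and Pang, try to gain speed through the choice of the conjugate parameter. We determine how much a nonnegative parameter can gain under exact line search. The objective is smooth and strongly convex with condition number $\kappa\ge2$, and the dimension is unrestricted. The cost is the worst-case number of iterations needed to halve a given bound on the optimality gap. Among all deterministic nonnegative rules with the trust region property $\|d_k\|\le C\|g_k\|$, where $2\le C\le\infty$, the least cost is $\Theta(\kappa/\ln\min\{C,\kappa\})$. The lower bound allows arbitrary dependence on past iterates, values and gradients. It is attained by a restarted Dai–Yuan method that knows the problem constants. In the same setting, the method of Wang et al. costs $\Theta(\kappa)$ for every value of its secant shift.

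**Keywords:** hybrid conjugate gradient method; trust region property; exact line search; complexity lower bound

**MSC:** 65K05; 90C25; 90C60

## 1. Introduction

Consider the problem of minimizing a differentiable function $f:\mathbb R^n\to\mathbb R$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1}$$

The Dai–Yuan (DY) [1] and Hestenes–Stiefel (HS) [2] parameters are

$$\beta^{DY}_{k+1}=\frac{\|g_{k+1}\|^2}{y_k^Td_k},\qquad \beta^{HS}_{k+1}=\frac{g_{k+1}^Ty_k}{y_k^Td_k}.$$

They were combined in [3] as $\max\{0,\min\{\beta^{DY},\beta^{HS}\}\}$. Wang et al. [4] refine this hybrid to

$$\beta_{k+1}=\frac{\max\{0,\min\{\|g_{k+1}\|^2,\ \vartheta_k\,g_{k+1}^T\bar y_k\}\}}{\bar y_k^Td_k},\qquad \bar y_k=y_k+m\alpha_kd_k, \tag{2}$$

where $\vartheta_k$ is the squared sine of the angle between $g_{k+1}$ and $d_k$. They also replace $d_k$ in the last formula of (1) by its component orthogonal to $g_{k+1}$. The case $m=0$ is their algorithm NMHSDY. With a Li–Fukushima shift $m>0$ [5], they obtain the trust region property

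$$\|d_k\|\le C\|g_k\|. \tag{3}$$

Their convergence theorems conclude that $\liminf\|g_k\|=0$ and give no rate.

We ask how far such a method can be improved by replacing (2) with any other nonnegative formula. We use exact line search, so that their direction reduces to (1), and strongly convex objectives with condition number $\kappa$. Steepest descent then needs order $\kappa$ iterations to halve the optimality gap, whereas accelerated gradient methods need order $\sqrt\kappa$ [6].

The negative results known to us concern particular rules. Examples of slow convergence for classical CG formulas go back to Nemirovsky and Yudin [7]. Das Gupta et al. [8] bound the rates of the Fletcher–Reeves and Polak–Ribière–Polyak methods and compute worst cases over a few iterations. Kuruzov et al. [9] show that CG with plane minimization is not uniformly accelerated. Goujaud et al. [10] rule out acceleration for the heavy-ball method with constant coefficients. On the positive side, Karimi and Vavasis [11] obtain acceleration by leaving the form (1).

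Here all deterministic nonnegative rules are treated at once. With the cost defined in Section 2, and for $\kappa\ge2$ and $2\le C\le\infty$, we prove

$$\min_{\text{rules with }\beta_k\ge0\text{ and }(3)}\text{cost}\;=\;\Theta\!\left(\frac{\kappa}{\ln\min\{C,\kappa\}}\right). \tag{4}$$

Thus a suitable parameter beats steepest descent by an unbounded factor, but no nonnegative parameter improves the exponent of $\kappa$.

Section 2 proves the upper bound in (4), and Section 3 proves the lower bound. Section 4 shows that (2) has cost $\Theta(\kappa)$. Section 5 concludes.

## 2. Motivation, Algorithm, and Trust Region Property

**Assumption 1.** *The function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\mu\ge2$. Its minimum $f^*=f(x^*)$ satisfies $f_0-f^*\le\Delta$. Each $\alpha_k$ minimizes $f(x_k+\alpha d_k)$.*

A *rule* is a deterministic map that returns $\beta_k\ge0$ from $n,\mu,L,\Delta$ and $(x_i,f_i,g_i)_{i\le k}$. Its *cost* is the least $N$ such that $f_N-f^*\le\Delta/2$ on every problem satisfying Assumption 1, in every dimension. A run that reaches $x^*$ stays there.

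Exact line search gives

$$g_{k+1}^Td_k=0,\qquad y_k^Td_k=-g_k^Td_k=\|g_k\|^2,\qquad \|d_{k+1}\|^2=\|g_{k+1}\|^2+\beta_{k+1}^2\|d_k\|^2. \tag{5}$$

Hence (3) is simply a cap on $\beta_k$. A rule *has constant $C$* if it always respects this cap, and $C=\infty$ means no restriction. The standard inequalities for smooth strongly convex functions [6] yield

$$f_k-f_{k+1}\ge\max\left\{\frac{\|g_k\|^4}{2L\|d_k\|^2},\ \frac{\|y_k\|^2}{2L},\ \frac\mu2\|x_{k+1}-x_k\|^2\right\}. \tag{6}$$

Under (5), DY coincides with the Fletcher–Reeves method, which can jam [12]. Our algorithm exploits jamming. While DY makes little progress, $\sum\|g_i\|^{-2}$ stays bounded. Since the harmonic series diverges, some gradient must be large, and a restart at that gradient more than repays the wait.

**Algorithm 1** (DY with harmonic restarts).

- **Step 0.** Put $\lambda=\ln\min\{C,\kappa^{1/3}\}$, $\gamma=\mu\Delta/32$, $d_0=-g_0$ and $k=k_0=0$.
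- **Step 1.** Compute $x_{k+1}$ by exact line search and increase $k$ by one. Stop whenever the gradient vanishes.
- **Step 2.** Put $j=k-k_0$ and $P=\sum_{i=k_0}^k\|g_i\|^{-2}$. If (a) $\|g_k\|^2\ge j\lambda\gamma$ or (b) $P>1/\gamma$, set $\beta_k=0$ and $k_0=k$. Otherwise set $\beta_k=\beta_k^{DY}$.
- **Step 3.** Form $d_k$ by (1) and return to Step 1.

**Theorem 1.** *For $2\le C\le\infty$, Algorithm 1 has constant $C$. Under Assumption 1, its cost is at most $198\,\kappa/\ln\min\{C,\kappa\}$.*

**Proof.** Consider a cycle starting at $k_0$, and put $p_k=-\sum_{i=k_0}^kg_i/\|g_i\|^2$. Until the next restart, $d_k=\|g_k\|^2p_k$. By (5), $\|p_k\|^2=P$, including at the restart index.

If no restart has occurred up to age $j$, then $1/\gamma\ge P\ge\ln(j+1)/(\lambda\gamma)$. So a cycle has at most $e^\lambda$ steps. At such an index,

$$\|d_k\|^2/\|g_k\|^2=P\|g_k\|^2\le j\lambda\le e^{2\lambda}\le C^2.$$

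This proves (3).

Suppose that $f_N-f^*>\Delta/2$, and let a cycle of length $j$ end at $k<N$. In case (a), the next step decreases $f$ by at least $j\lambda\Delta/(64\kappa)$, by (6).

In case (b), we sum weighted convexity inequalities, as in [7]:

$$\frac\Delta2P\le\sum_{i=k_0}^k\frac{g_i^T(x_i-x^*)}{\|g_i\|^2}=-p_k^T(x_k-x^*)+\sum_{i=k_0}^{k-1}p_i^T(x_{i+1}-x_i).$$

Strong convexity, (6) and the Cauchy–Schwarz inequality give

$$\frac\Delta2\sqrt P\le\sqrt{2\Delta/\mu}+\sqrt{2j(f_{k_0}-f_k)/\mu}.$$

The left side exceeds $2\sqrt{2\Delta/\mu}$. Therefore $f_{k_0}-f_k>\Delta/j\ge j\lambda\Delta/\kappa$, because $\lambda j^2\le e^{3\lambda}\le\kappa$.

Each step has been counted at most twice, and $f_0-f_N<\Delta/2$. The cycles ending before $N$ thus have total length below $64\kappa/\lambda$. Hence $N<64\kappa/\lambda+e^\lambda\le65\kappa/\lambda$. The cost is at most $66\kappa/\lambda$, and $3\lambda\ge\ln\min\{C,\kappa\}$. □

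## 3. Lower Bound for General Conjugate Parameters

We answer the rule's choices one at a time, in the manner of a resisting oracle [7], and interpolate the answers afterwards [13]. The function will be $\frac\mu2\|x\|^2+h(x)$. At the iterates, $\nabla h$ is large and tangent to spheres about the origin, which keeps the search directions almost tangent as well. Sections 3.1 and 3.2 supply the geometry that makes $h$ convex for every sequence of choices.

We write $a\gtrsim b$ when $a$ is at least a positive constant times $b$.

### 3.1. A Planar Recurrence

For $\phi\in(0,\pi)$ put

$$s=\sin\phi,\qquad c=\cos\phi,\qquad t=\frac{s}{\max\{c,s/2\}},\qquad \eta=e^{-s/100}.$$

If $c\ge-0.1$, then $s\le t\le\sqrt5\,s$ and $1-c\le2s^2$. Given $\epsilon>0$, define two maps of the plane:

$$\text{turn: }(Y,S)\mapsto\big(cY-sS,\ S+\epsilon(sY-(1-c)S)\big),\qquad \text{move: }(Y,S)\mapsto(Y+t,\ \eta S).$$

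A *forward step* is a turn followed by a move with the same angle. A *backward step* uses the opposite order. A *chain* is a sequence of steps of one kind.

A clock starts at zero, and each move advances it by $s$. Let $T$ be the final time, let $T_i$ be the time of turn $i$, and put $\Sigma=\sum_is_iT_i$. Then

$$2\Sigma=T^2-\sum s_i^2\ \ \text{(forward)},\qquad 2\Sigma=T^2+\sum s_i^2\ \ \text{(backward)}. \tag{7}$$

In particular, $\Sigma\le T^2$, and $\Sigma<1$ implies $T<2$. Define

$$\Psi(S)=\min\{2S,\,5.4-4S\},\qquad W=Y+\Psi(S),\qquad V=\frac{0.01005}{\epsilon}-Y+100S,$$

and let $\mathcal K$ be the polygon $\{0\le S\le1.03,\ W\ge0,\ V\ge0\}$. It contains the origin.

**Lemma 1.** *Fix a sufficiently small $\epsilon$. Let a chain with angles in $(0,\pi/2]$ and $T\le4$ start in $\mathcal K$. Then:*

*(a) it lies in $\mathcal K$ after every step, and at the end $S\gtrsim\Sigma$;*

*(b) if $T\ge3$, its final distance from the boundary of $\mathcal K$ is $\gtrsim1$;*

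*(c) if it is backward, then $cS+sY\gtrsim T^2$ just before the last turn, where $c,s$ belong to that turn.*

**Proof.** In this proof, the constants in $O(\cdot)$ do not depend on $\epsilon$. Primes denote values after one step. On $\mathcal K$ we have $1.2S\le\Psi(S)\le\min\{2S,1.8\}$, $Y\ge-1.8$ and $\epsilon Y\le0.0101$. Also, $0.00995s\le1-\eta\le0.01s$.

*The constraints on $S$.* From $S'\le\eta S+0.0101s+2\epsilon s$ we get

$$1.03-S'\ge\eta(1.03-S)+10^{-4}s.$$

From $Y\ge W-2S$ we get

$$S'\ge e^{-s}S+\tfrac\epsilon2sW\ \ \text{(forward)},\qquad S'\ge e^{-s}S+\tfrac\epsilon2s(W+s)\ \ \text{(backward)}. \tag{8}$$

*The constraint on $V$.* Both $t$ and $ct$ equal $s+O(s^2)$, so

$$V'-V=(1-c)Y+s(100\epsilon Y-1)+O(s^2).$$

If $100\epsilon Y\ge1.001$, the first term dominates the last, and $V'\ge V+s/1000$. Otherwise $V\ge4\cdot10^{-5}/\epsilon$, and $V'\ge1$.

*The constraint on $W$.* In a backward step with $t=2$, we have $Y+t\ge0.2$ and $s\ge2/\sqrt5$. Hence $Y'\ge-\eta S$ and $S'\ge(1-\epsilon)\eta S+0.17\epsilon$, so $W'\ge\epsilon/5$.

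In all other steps, $Y'\ge cY+s(1-S)$. If $Y\ge10$, then $W'\ge Y'\ge0.9$, because either $c\ge1/\sqrt5$ or the step is forward with $t=2$. If $Y\le10$, then $S'=\eta S+O(\epsilon s)$, and

$$W'\ge cW+\big[\Psi(\eta S)-\Psi(S)+s(1-S)\big]-O(\epsilon s).$$

For $S\le0.95$, the bracket is at least $0.03s$. For $S\ge0.95$, it equals $4(1-\eta)S+s(1-S)\ge s(1-0.9602S)\ge0.01s$.

Consequently, each $X\in\{1.03-S,V,W\}$ satisfies

$$X'\ge\min\{(1-s)X+\epsilon s/5,\ \epsilon/5\}.$$

So $\mathcal K$ is invariant, and $X\ge\frac\epsilon5(1-e^{-\tau})$ after a step ending at time $\tau$. Inserting this bound for $W$ in (8) and summing proves (a). Part (b) follows, since $T\ge3$ gives $\Sigma\ge3$.

For (c), let $(Y,S)$ be the point before the last step. We must bound $c\eta S+s(Y+t)$. If $t=2$, this is at least $0.17$. Otherwise $s=ct$ and $c\ge1/\sqrt5$. Since $\Psi(S)^2\le3.6S$, the expression is at least

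$$c\big(0.99S-t\Psi(S)+t^2\big)\ge0.04c\,(S+t^2)\gtrsim(T-s)^2+s^2,$$

by (a) and (7). □

From now on $\epsilon$ is fixed and counts as an absolute constant.

### 3.2. A Moving Frame

Let $\omega>0$ be small, and let $B$ be the fourfold convolution of the uniform density on $[-\omega/4,\omega/4]$. Put

$$\chi_0(\tau)=\epsilon e^{-|\tau|/100},\qquad \chi=a_1\,B*\chi_0+a_2B,$$

where $1/a_1=\int B(\tau)e^{\tau/100}d\tau$ and $a_2>0$ is chosen to make $\chi(0)=1$. The function $\chi$ is even and $C^2$, has a nonnegative Fourier transform, and satisfies

$$0\le\chi\le1,\qquad \chi(\tau)=\chi_0(\tau)\ \text{ for }|\tau|\ge\omega,\qquad \chi\ge\epsilon/2\ \text{ on }[-4,4]. \tag{9}$$

Given angles $\phi_0,\dots,\phi_{N-1}$ and positive numbers $\varrho_0,\dots,\varrho_N$, set $\Theta_k=\sum_{i<k}s_i$ and $\theta_k=\varrho_kt_k$. In $\mathbb R^{N+3}$ take orthonormal vectors $\mathsf e,\mathsf q$, and unit vectors $\xi_0,\dots,\xi_N$ orthogonal to both, with

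$$\xi_i^T\xi_k=\chi(\Theta_i-\Theta_k).$$

These Gram matrices are positive semidefinite, so each $\xi_k$ can be chosen as soon as $\Theta_k$ is known. Define the plane rotations

$$\mathsf T_k:\ \mathsf q\mapsto c_k\mathsf q-s_k\xi_k,\qquad \xi_k\mapsto s_k\mathsf q+c_k\xi_k,$$

$$\mathsf M_k:\ \mathsf e\mapsto\cos\theta_k\,\mathsf e-\sin\theta_k\,\mathsf q,\qquad \mathsf q\mapsto\sin\theta_k\,\mathsf e+\cos\theta_k\,\mathsf q.$$

Let $Q_0$ be the identity and $Q_{k+1}=Q_k\mathsf T_k\mathsf M_k$. The frame is the orthonormal triple

$$(e_k,q_k,w_k)=(Q_k\mathsf e,\ Q_k\mathsf q,\ Q_k\xi_k).$$

For $j<k$, the *chain from $j$ to $k$* is the forward chain with angles $\phi_j,\dots,\phi_{k-1}$. For $j>k$, it is the backward chain with angles $\phi_{j-1},\dots,\phi_k$. Denote its value of $\Sigma$ by $\Sigma_{jk}$.

**Lemma 2.** *Fix a sufficiently small $\omega$. Suppose that, for all indices,*

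$$c_k\ge-\omega,\qquad \varrho_k\le\omega,\qquad |\ln(\varrho_{k+1}/\varrho_k)|\le\omega s_k,\qquad \sum_k\varrho_k^2s_k\le\omega. \tag{10}$$

*Then, for all $j\ne k$,*

$$w_k^Te_j\gtrsim\varrho_k\min\{1,\Sigma_{jk}\},\qquad |q_k^Te_j|=O(\varrho_k).$$

**Proof.** The constants below do not depend on $\omega$.

*Coordinates.* Starting from $\mathsf e$, apply $\mathsf T_i^T$ for each turn and $\mathsf M_i^T$ for each move of the chain from $j$ to $k$. For $j<k$, the result is $Q_k^Te_j$. For $j>k$, it is $Q_k^Te_j$ with its $\mathsf q$-coordinate negated, because this reflection conjugates each rotation to its transpose.

Write the current vector as $Z\mathsf e+Y\mathsf q+\zeta$, with $\zeta\perp\mathsf e,\mathsf q$. With $G=\xi_i^T\zeta$, turn $i$ acts by

$$Y\mapsto c_iY-s_iG,\qquad \zeta\mapsto\zeta+I_i\xi_i,\qquad I_i=s_iY-(1-c_i)G.$$

Move $i$ acts by

$$(Z,Y)\mapsto(Z\cos\theta_i-Y\sin\theta_i,\ Z\sin\theta_i+Y\cos\theta_i).$$

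At the end,

$$|q_k^Te_j|=|Y|,\qquad w_k^Te_j=\sum_iI_i\,\chi(\Theta_k-\Theta_i). \tag{11}$$

At clock time $\tau$, put $S=\sum I_i\chi_0(\tau-T_i)$, summed over the completed turns. A turn adds $\epsilon I_i$ to $S$, and a move multiplies $S$ by $\eta_i$.

*Comparison with Lemma 1.* We prove two statements by induction on $|k-j|$: the final point $(Y,S)/\varrho_k$ is within $\sqrt\omega$ of $\mathcal K$, and $|I_i|\le\varrho_is_i/\epsilon$ for every turn.

By the induction hypothesis, move $i$ changes $Z$ by $O(\varrho_i^2s_i)$. So $Z=1+O(\omega)$ throughout. Call the *final stretch* the whole chain if $T\le4$, and otherwise a final sequence of steps with duration in $[3,4]$. On it, $\varrho_i/\varrho_k=1+O(\omega)$.

By (9), at turn $i$ the difference $|G-S|$ is at most the sum of $|I_{i'}|$ over earlier turns with $|\Theta_i-\Theta_{i'}|<\omega$. When the larger index of such a pair is fixed, the sines of the smaller indices sum to less than $\omega$. For pairs meeting the final stretch, the sines of the possible larger indices sum to at most $6$. Hence, with $G$ and $S$ evaluated just before turn $i$,

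$$\sum_{i\text{ in the final stretch}}s_i|G-S|=O(\omega\varrho_k). \tag{12}$$

Since $1-c_i\le2s_i^2$, it follows that

$$I_i=s_iY-(1-c_i)S+O(\omega\varrho_ks_i). \tag{13}$$

As $\epsilon|Y|\le0.0101$ on $\mathcal K$, this proves the bound on the last $I_i$.

On the final stretch, $(Y,S)/\varrho_k$ follows the recurrence of Section 3.1, with $|c_i|$ in place of $c_i$, up to errors of total size $O(\omega)$. Indeed, (12) controls the replacement of $G$ by $S$, and every other error is $O(\omega s_i)$. Each planar map has Lipschitz constant $1+O(s_i)$.

Start the planar chain at the nearest point of $\mathcal K$. The two trajectories then differ by $O(\omega)$ if $T\le4$, and by $O(\sqrt\omega)$ otherwise. Lemma 1(a) closes the induction in the first case, and Lemma 1(b) closes it in the second. In particular, $|Y|=O(\varrho_k)$.

*The case $\Sigma_{jk}\ge10^{-4}$.* For a forward chain, (9) and (11) give $w_k^Te_j=S+O(\omega\varrho_k)$. This is $\gtrsim\varrho_k$ by the comparison and Lemma 1(a).

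For a backward chain, let $r<j$ be the largest index with $\Theta_r-\Theta_k<\omega$. Put $\chi_*=\chi(\Theta_r-\Theta_k)\in[\epsilon/2,1]$, and evaluate $Y,S$ just before turn $r$. The turns $k\le i<r$ contribute $O(\omega\varrho_k)$ to (11). By (9) and (13),

$$w_k^Te_j=(1-\chi_*)S+\chi_*(c_rS+s_rY)+O(\omega\varrho_k).$$

This is $\gtrsim\varrho_k$ by the comparison and Lemma 1(a),(c).

*The case $\Sigma_{jk}<10^{-4}$.* Here $T<2$. Measure $Y,G,I_i$ in units of $\varrho_k$. We show by induction that, on entering turn $i$,

$$T_i/5\le Y\le3T_i,\qquad s_iT_i/10\le I_i\le3s_iT_i.$$

The bounds on earlier increments give $0\le G\le3\min\{10^{-4},T_i^2\}\le0.03T_i$. So the bounds on $Y$ imply those on $I_i$.

Turns do not increase $Y$, and a move adds at most $3s_i$. Every step gives $Y'\ge(1-s_i)Y+s_i/2$. In a backward step, where $s_i\le0.01$ and $c_it_i=s_i$, this holds both before and after the turn. Thus $Y\ge(1-e^{-T_i})/2\ge T_i/5$, completing the induction.

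Now (9) and (11) give $w_k^Te_j\ge\epsilon\varrho_k\Sigma_{jk}/20$. □

From now on $\omega$ is also fixed. Since $\chi$ is even and $C^2$, we have $\|\xi_{k+1}-\xi_k\|=O(s_k)$.

### 3.3. Construction of the Iterates

We choose a small absolute constant $\delta$, then a large absolute constant $A$, and then let $\mu$ be sufficiently small. The constants in $O(\cdot)$ and $\gtrsim$ depend on none of these, nor on $C$.

Fix a rule with constant $C\ge2$. Put $\Lambda=A\ln\min\{C,1/\mu\}$, and let $1\le N\le1/(A^2\mu\Lambda)$. The construction carries scalars $\ell_k$, $U_k$ and $F_k=\sigma_k^2$, with $\sigma_k>0$, starting from

$$\ell_0=1,\qquad U_0=0,\qquad F_0=\frac{\Lambda}{100\delta}.$$

At iteration $k$, define $u_k=\ell_kU_kq_k$ and $v_k=u_k+\sigma_kw_k$. The rule is shown

$$x_k=-\frac{\ell_k}{\mu}e_k,\qquad g_k=\mu x_k+v_k,\qquad f_k=\frac\mu2\|x_k\|^2+F_k. \tag{14}$$

We maintain that $d_{k-1}$ is a positive multiple of $U_ke_k+q_k$. This gives $g_k^Td_{k-1}=0$.

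The rule's answer is $d_k=-g_k+b_k(U_ke_k+q_k)$ with $b_k\ge0$ and $b_0=0$. Define $\phi_k\in(0,\pi)$ by $\cot\phi_k=(b_k-\ell_kU_k)/\sigma_k$. Then

$$d_k=\frac{\sigma_k}{s_k}\big(\bar U_ke_k+c_kq_k-s_kw_k\big),\qquad \bar U_k=\frac{s_k(\ell_k+b_kU_k)}{\sigma_k}=c_kU_k+\frac{s_k\ell_k(1+U_k^2)}{\sigma_k}. \tag{15}$$

Set

$$\frac1{\Lambda_k}=\frac1\Lambda+10\mu F_k,\qquad \varrho_k=\mu\Lambda_k\sigma_k,\qquad \psi_k=\arctan\bar U_k.$$

Advance the frame as in Section 3.2, and put

$$U_{k+1}=\tan(\psi_k-\theta_k),\qquad \ell_{k+1}=\frac{\ell_k\cos\psi_k}{\cos(\psi_k-\theta_k)}.$$

Substitution shows that $d_k$ is a positive multiple of $U_{k+1}e_{k+1}+q_{k+1}$, and that

$$x_{k+1}-x_k=\frac{\ell_{k+1}\sin\theta_k}{\mu}\big(\bar U_ke_k+c_kq_k-s_kw_k\big). \tag{16}$$

Finally, with $a_+=\max\{a,0\}$, define

$$\Gamma_k=u_{k+1}^T(x_{k+1}-x_k)=\frac{\ell_k\ell_{k+1}U_{k+1}\sin\theta_k}{\mu},$$

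$$E_k=\delta F_ks_k^2+2(\Gamma_k-1000\Lambda_k)_+,\qquad F_{k+1}=F_k+\Gamma_k-E_k. \tag{17}$$

**Lemma 3.** *The construction is well defined up to index $N$ and satisfies (10). Moreover,*

$$F_0\le F_k\le\frac1{A\mu},\qquad 0.99\le\ell_k\le1,\qquad 0\le U_k,\bar U_k\le\sqrt\delta,\qquad \Lambda_k\ge\frac A{12}, \tag{18}$$

$$|\ln(F_{k+1}/F_k)|\le\omega s_k,\qquad \delta F_ks_k^2\le E_k\le2\delta\Lambda_kF_ks_k^2, \tag{19}$$

$$\|x_{k+1}-x_k\|=O(\Lambda_k\sigma_ks_k),\quad \|u_{k+1}-u_k\|=O(s_k),\quad \|v_{k+1}-v_k\|+\|y_k\|=O(\sigma_ks_k). \tag{20}$$

**Proof.** Let

$$\Phi(F)=\frac{\ln(F/F_0)}\Lambda+10\mu(F-F_0),\qquad\text{so that}\qquad \Phi'(F_k)=\frac1{\Lambda_kF_k}.$$

We prove by induction that $F_k>0$, $U_k\ge0$, $\Gamma_i>0$ for $i<k$, and

$$U_k^2\le100\Phi(F_k),\qquad F_k\le\frac{2000C^2\Lambda}\delta,$$

$$F_k+\sum_{i<k}\Gamma_i\le F_0+2000\Lambda k,\qquad 1-15\mu\sum_{i<k}\Gamma_i\le\ell_k\le1. \tag{21}$$

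All four inequalities hold at $k=0$. Assume them at $k$.

*Immediate consequences.* The first gives $F_k\ge F_0$. The third gives $F_k+\sum\Gamma_i\le1/(A\mu)$, whence $\ell_k\ge0.99$ and $\Lambda_k\ge A/12$. Together with the second, it gives $F_k/F_0\le\min\{C^{20},1/\mu\}$. Therefore $\Phi(F_k)\le30/A$. By (15),

$$\bar U_k\ge0.99s_k/\sigma_k,\qquad \bar U_k^2\le U_k^2+4/F_k\le\delta,\qquad c_k\ge-U_k/\sigma_k\ge-\omega.$$

This proves (18) at $k$.

*The move.* Since $\mu\Lambda_kF_k\le1/10$, we have $\theta_k\le0.3s_k/\sigma_k\le\psi_k/3$. Thus $\bar U_k/2\le U_{k+1}\le\bar U_k$ and $0.9\le\ell_{k+1}\le\ell_k$. Put $z=\sigma_ks_k\bar U_k\ge0.99s_k^2$. Then

$$\Lambda_kz/5\le\Gamma_k\le3\Lambda_kz,\qquad \ell_k-\ell_{k+1}\le\bar U_k\theta_k\le15\mu\Gamma_k. \tag{22}$$

By (17), $F_{k+1}+\Gamma_k\le F_k+2000\Lambda$. So the third and fourth inequalities persist.

If $C<\infty$, then (3), $\|d_k\|\ge\sigma_k/s_k$ and $\|g_k\|^2\le2F_k$ give $s_k^2\ge1/(2C^2)$. Hence

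$$F_{k+1}\le\Big(1-\frac{\delta}{2C^2}\Big)F_k+1000\Lambda,$$

and the second inequality persists.

*Slow variation.* We have $\Lambda_k\Phi(F_k)\le\ln(F_k/F_0)+1\le F_k/F_0$. Therefore

$$\frac{\Lambda_k^2\bar U_k^2}{F_k}\le\frac{100\Lambda}{F_0}+\frac{4\Lambda^2}{F_0^2}=O(\delta).$$

Since $|F_{k+1}-F_k|\le\Gamma_k+\delta F_ks_k^2$, we obtain $F_{k+1}/F_k=1+O(\sqrt\delta\,s_k)$. Also,

$$2(\Gamma_k-1000\Lambda_k)_+\le\frac{\Gamma_k^2}{2000\Lambda_k}\le0.0045\Lambda_kz^2. \tag{23}$$

These estimates prove (19).

*The first inequality in (21).* Abbreviate $F=F_k$, $s=s_k$ and $\Phi=\Phi(F_k)$. Squaring $c_kU_k=\bar U_k-s\ell_k(1+U_k^2)/\sigma_k$ gives

$$\bar U_k^2\le100(1-s^2)\Phi+4z/F,\qquad\text{and so}\qquad z^2\le100Fs^2\Phi+4z. \tag{24}$$

If $F\le2F_0$, then $\Lambda_k\ge\Lambda/2$ for small $\mu$, so $\delta Fs^2/\Lambda_k\le z/10$. If $F\ge2F_0$, then $\Phi\ge1/(2\Lambda_k)$. In both cases, $\delta Fs^2/\Lambda_k\le z/10+2\delta Fs^2\Phi$. Combining this with (22)–(24) yields

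$$\frac{F_{k+1}-F}{\Lambda_k}\ge0.08z-0.5Fs^2\Phi.$$

Between $F$ and $F_{k+1}$, the derivative $\Phi'$ stays within a factor of two of $1/(\Lambda_kF)$. Hence $\Phi(F_{k+1})\ge(1-s^2)\Phi+0.04z/F$. By (24), $100\Phi(F_{k+1})\ge\bar U_k^2\ge U_{k+1}^2$. The induction is complete.

*The remaining assertions.* We have $\varrho_k\le1/(10\sigma_k)\le\omega$ and $\sum\varrho_k^2s_k\le\mu\Lambda N/10\le\omega$. As a function of $\ln F_k$, the quantity $\ln\varrho_k$ is $\frac12$-Lipschitz. So (10) holds.

The first estimate in (20) follows from (16). In one step, $\ell_k$, $U_k$ and the frame vectors change by $O(s_k)$, and $\sigma_k$ changes by $O(\sigma_ks_k)$. This gives the other two. □

### 3.4. Construction of the Objective Function

**Lemma 4.** *There is an absolute constant $L_1\ge1$ such that, for all $j,k\le N$,*

$$D_{jk}:=F_j-F_k-v_k^T(x_j-x_k)\ge\frac{\|v_j-v_k\|^2}{2L_1}.$$

**Proof.** Let $j\ne k$ and $\Sigma=\Sigma_{jk}$. By (14) and Lemma 2,

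$$H:=\sigma_kw_k^T(x_k-x_j)\gtrsim\Lambda_kF_k\min\{1,\Sigma\},\qquad |u_k^T(x_k-x_j)|=O(\Lambda_k\sigma_k).$$

Suppose that $\Sigma\ge1$. Since $\sigma_k$ and $\Lambda_k$ are large, $D_{jk}\ge F_j+F_k$. This suffices, because $\|v_i\|^2\le2F_i$.

Suppose now that $\Sigma<1$, so that $T=|\Theta_j-\Theta_k|<2$. By (19), between $j$ and $k$ the numbers $F_i,\Lambda_i$ stay within a factor of two of $F_k,\Lambda_k$. Summing (17) over $\min\{j,k\}\le i<\max\{j,k\}$ gives

$$D_{jk}=H\pm\Big(\sum_iE_i+\sum_i(u_k-u_{i+1})^T(x_{i+1}-x_i)\Big),$$

with the plus sign for $j<k$. By (20), the last sum is

$$O\Big(\Lambda_k\sigma_k\sum_is_i|\Theta_k-\Theta_{i+1}|\Big)=O(\Lambda_k\sigma_k\Sigma).$$

Its absolute value is therefore at most $H/4$.

For $j<k$, (19) gives $\sum E_i\ge\frac\delta2F_k\sum s_i^2$. For $j>k$, (19) and (7) give $\sum E_i=O(\delta\Lambda_kF_k\Sigma)\le H/4$. By (7), in both cases $D_{jk}\ge\frac\delta2F_kT^2$. Finally, (20) gives $\|v_j-v_k\|^2=O(F_kT^2)$. □

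**Theorem 2.** *There is an absolute constant $a>0$ such that, under Assumption 1, every rule with constant $C\in[2,\infty]$ has cost at least*

$$\frac{a\,\kappa}{\ln\min\{C,\kappa\}}.$$

*The bound holds already on problems of dimension $O(\kappa)$.*

**Proof.** Every cost is at least one, so we may assume that $\kappa$ is large. Rescaling the variable and the objective maps runs to runs with the same $\beta_k$, and preserves (3). We may therefore take $L=L_1+1$, $\mu=L/\kappa$ and $\Delta=0.6/\mu$. Carry out the construction with $N=\lfloor1/(A^2\mu\Lambda)\rfloor$.

Lemma 4 is the smooth convex interpolation condition of [13]. We need an explicit interpolant in order to control $f^*$. Put $\hat x_k=x_k-v_k/L_1$ and

$$h_0(x)=\max\Big\{0,\ \max_{k\le N}\Big[F_k-\frac{\|v_k\|^2}{2L_1}+v_k^T(x-\hat x_k)\Big]\Big\},$$

$$h(x)=\min_{x'}\Big\{h_0(x')+\frac{L_1}2\|x-x'\|^2\Big\}.$$

The Moreau envelope $h$ is convex and nonnegative, with $L_1$-Lipschitz gradient. By Lemma 4 and $\|v_k\|^2\le2F_k$, piece $k$ attains the maximum at $\hat x_k$. So $\hat x_k$ is the proximal point of $x_k$, which gives $h(x_k)=F_k$ and $\nabla h(x_k)=v_k$. Since $v_k^Tx_k=0$, we also have $h(0)\le h_0(0)\le2/(A\mu)$.

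The function $f=\frac\mu2\|x\|^2+h$ is $\mu$-strongly convex, has $L$-Lipschitz gradient, and realizes (14). By (15), (16) and $g_{k+1}^Td_k=0$, each $x_{k+1}$ is the unique minimizer along $d_k$. So the constructed sequence is the run of the rule on $f$.

Finally, $0\le f^*\le2/(A\mu)$, and (18) gives

$$f_0-f^*\le\frac1{2\mu}+\frac1{A\mu}\le\Delta,\qquad f_N-f^*\ge\frac{0.99^2}{2\mu}-\frac2{A\mu}>\frac\Delta2.$$

The cost thus exceeds $1/(A^2\mu\Lambda)\ge\kappa/(A^3L\ln\min\{C,\kappa\})$, where $A$ and $L$ are absolute constants. The dimension is $N+3$. □

Theorems 1 and 2 together prove (4).

## 4. Complexity of the Hybrid Methods

By (5), for every $m\ge0$ the parameter (2) satisfies

$$0\le\beta_k\le\max\{0,\min\{\beta_k^{DY},\beta_k^{HS}\}\}.$$

The next theorem shows that the cap by the HS parameter forfeits the logarithmic gain, even when (3) is not imposed.

**Theorem 3.** *Under Assumption 1, every rule with $0\le\beta_k\le\max\{0,\beta_k^{HS}\}$ has cost at least $a'\kappa$, where $a'>0$ is absolute. If also $\beta_k\le\beta_k^{DY}$, its cost is at most $7\kappa$. In particular, (2) has cost $\Theta(\kappa)$, uniformly in $m\ge0$.*

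**Proof.** In the construction of Section 3, (20) gives $\|y_k\|\le K\sigma_ks_k$ with an absolute constant $K\ge1$ that does not depend on $C$. Also, $\|d_k\|\le2\sigma_k/s_k$ and $\|g_k\|\ge\sigma_k$. Hence

$$|\beta_{k+1}^{HS}|\,\|d_k\|\le\frac{\|g_{k+1}\|\,\|y_k\|\,\|d_k\|}{\|g_k\|^2}\le2K\|g_{k+1}\|.$$

Cap the given rule so that it has constant $C=1+2K$, and apply the construction to the capped rule. By (5), the cap is never active on this run. The original rule therefore produces the same run, and the lower bound follows.

For the upper bound we use the fact, familiar from [14], that the HS parameter is small when the gradient changes little. Suppose that $f_N-f^*>\Delta/2$. Then $\|g_k\|^2>\mu\Delta$ for $k\le N$. Put $\pi_k=\mu\Delta\|d_k\|^2/\|g_k\|^4$. By (5),

$$\pi_0\le1,\qquad \pi_{k+1}\le1+\min\Big\{1,\frac{\|y_k\|^2}{\mu\Delta}\Big\}\pi_k.$$

Call step $k$ *productive* if $f_k-f_{k+1}\ge\Delta/(8\kappa)$. There are fewer than $4\kappa$ productive steps, and each increases $\pi_k$ by at most one.

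For any other step, (6) gives $\|y_k\|^2<\mu\Delta/4$ and $\pi_k>4$, so $\pi_{k+1}\le\pi_k-2$. Since $\pi_N>0$, there are fewer than $2\kappa+\frac12$ such steps. Thus $N<6\kappa+\frac12$, and the cost is at most $7\kappa$. □

**Remark 1.** *Some restriction on the step lengths is necessary for these lower bounds. With suitable prescribed steps, even $\beta_k=0$ achieves cost $O(\kappa^{0.79})$ [15].*

## 5. Conclusions

Under exact line search on smooth strongly convex functions of unrestricted dimension, the hybrid methods of [4] have the worst-case order of steepest descent. They are optimal up to a constant among deterministic nonnegative rules with a fixed trust region constant. Allowing the constant $C$ gains a factor of order $\ln\min\{C,\kappa\}$, and no such rule gains more.

The lower bounds concern one halving of the gap. We do not prove that they multiply over successive halvings. Negative parameters, randomized rules and inexact Wolfe searches also remain open.
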